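\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cG}{\mathcal{G}_\sigma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}

\title[A short proof of the edge scaling limit]{A short proof of the edge scaling limit of 1d random Schr\"odinger operators with vanishing potentials}
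\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H_n$ be the discrete Schr\"odinger operator on $\{1,\dots,n\}$ with zero boundary conditions and potential $\sigma n^{-3/2}\fa(\ell)$, where the $\fa(\ell)$ are independent, have mean $0$ and variance $1$, and satisfy $\E|\fa(\ell)|^k\le C^kk^{\gamma k}$. For $\gamma<2/3$, Han proved that the average of two consecutive powers of $H_n/2$, of order $n^2$, converges to a Feynman--Kac semigroup with white noise potential. Matrix elements and traces converge jointly, in distribution and in moments.

We give a short proof that uses no path expansion and no random walk local times. In the sine basis, convergence of the resolvents follows from Donsker's theorem and dominated convergence. All moments are then controlled by one quadratic form bound, proved with an exponential supermartingale. The proof works for every $\gamma<3/4$, and convergence of moments can fail at $\gamma=3/4$. Convergence of the top eigenvalues is obtained along the way.
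\end{abstract}

\maketitle

\section{Introduction}

Fix $\sigma>0$ and let $H_n$ be the symmetric $n\times n$ matrix given by
\begin{equation}\label{model}
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+\sigma\frac{\fa(\ell)}{n^{3/2}}\psi_\ell,\qquad 1\le \ell\le n,\qquad \psi_0=\psi_{n+1}=0.
\end{equation}
Our hypothesis on the potential is the following.

\begin{Assumption}\label{ass}
The $\fa(\ell)$, $\ell\ge1$, are independent real random variables such that
\begin{enumerate}
\item $\E\,\fa(\ell)=0$ and $\E\,\fa(\ell)^2=1$ for all $\ell$;
\item there are $C>0$ and $0<\gamma<3/4$ with $\E|\fa(\ell)|^k\le C^kk^{\gamma k}$ for all integers $k,\ell\ge1$.
\end{enumerate}
\end{Assumption}

The size of potential that produces a nontrivial local limit depends on the energy. Kritchevski, Valk\'o and Vir\'ag \cite{KVV} found the bulk limit for potentials of size $n^{-1/2}$. Han \cite{Han} showed that at the edge the corresponding size is $n^{-3/2}$, as in \eqref{model}. The main convergence theorem of that paper describes the limit through high powers of $H_n$, under Assumption \ref{ass} with $\gamma<2/3$. The purpose of this note is to give a simpler proof of it.

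\subsection{The edge scaling limit}

Put $W_n(x)=n^{-1/2}\sum_{1\le\ell\le nx}\fa(\ell)$ for $x\in[0,1]$. For independent variables with mean $0$, variance $1$ and bounded fourth moments, Donsker's theorem (in its Lindeberg form) says that $W_n$ converges in law to a standard Brownian motion $W$, in the Skorokhod topology. The matrix $H_n$ is a function of $W_n$. By Skorokhod's representation theorem we may therefore assume, without changing the law of any pair $(W_n,H_n)$, that
\begin{equation}\label{coupling}
\sup_{x\in[0,1]}|W_n(x)-W(x)|\to0\quad\text{almost surely}.
\end{equation}
We use this coupling throughout. The variables $\fa(\ell)$ then depend on $n$, which we leave out of the notation.

For $T>0$ write $\kappa_T(x)=(2\pi T)^{-1/2}e^{-x^2/(2T)}$. Let $\cU(T)$ be the integral operator on $L^2=L^2([0,1])$ with kernel
\begin{equation}\label{kernel}
K(x,y;T)=\kappa_T(x-y)\,\E_{B^{x,y}}\Big[1_{\{B^{x,y}([0,T])\subset[0,1]\}}\exp\Big(\frac\sigma2\int_0^1L_a(B^{x,y})\,dW(a)\Big)\Big].
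\end{equation}
Here $W$ is held fixed, the average is over an independent Brownian bridge $B^{x,y}$ from $x$ to $y$ of duration $T$, and $L_a$ is its local time (occupation density) at level $a$. On the discrete side, for $n$ so large that $Tn^2\ge4$ and for $f\in L^2$, set
\[
\cM(T,n)=\frac12\Big[\Big(\frac{H_n}2\Big)^{\lfloor Tn^2\rfloor}+\Big(\frac{H_n}2\Big)^{\lfloor Tn^2\rfloor-1}\Big],\qquad
(\pi_nf)_\ell=\sqrt n\int_{(\ell-1)/n}^{\ell/n}f(x)\,dx .
\]

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, and let $T>0$. Then $\cU(T)$ is almost surely trace class, and under the coupling \eqref{coupling} the following hold as $n\to\infty$, for every $1\le p<\infty$.
\begin{enumerate}
\item For all $f,g\in L^2$, $\ \langle\pi_nf,\cM(T,n)\pi_ng\rangle\to\langle\cU(T)f,g\rangle$ in $L^p(\PP)$.
\item $\Tr\cM(T,n)\to\Tr\cU(T)$ in $L^p(\PP)$.
\end{enumerate}
In particular, for any finite family of $T$, $f$, $g$, all mixed moments of these quantities converge, and the quantities converge in distribution jointly with each other and with $W_n\to W$.
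\end{theorem}

This contains \cite[Theorem 1.3]{Han}. The range $\gamma<3/4$ cannot be enlarged; see Remark \ref{sharp}.

\subsection{The limiting Schr\"odinger operator}

Let $\cG=-\frac{d^2}{dx^2}-\sigma W'$ be the Dirichlet operator on $[0,1]$ associated with the form
\begin{equation}\label{form}
(f,g)\mapsto\int_0^1f'g'\,dx+\sigma\int_0^1W\,(fg)'\,dx,\qquad f,g\in H_0^1([0,1]).
\end{equation}
This construction goes back to Fukushima and Nakao \cite{FN}, and the facts we need about it are reproved in Section \ref{s:cont}. The eigenfunctions of $\cG$ are the weak solutions in $H^1_0$ of $-\psi''-\sigma W'\psi=\lambda\psi$, so $\cG$ is the operator of \cite{Han} driven by the Brownian motion $b=-W$. We write $\lambda_1(A)\le\lambda_2(A)\le\cdots$ for the eigenvalues of an operator $A$, and put
\[
A_n=n^2(2-H_n).
\]
The next two results are steps in our proof of Theorem \ref{main}. Together they recover \cite[Corollary 1.4, Theorem 1.8 and Corollary 1.9]{Han}. For the second one see also Gaudreau Lamarre \cite{GL2}.

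\begin{theorem}\label{eigen}
Suppose that the $\fa(\ell)$ are independent, with mean $0$, variance $1$ and bounded fourth moments. Under the coupling \eqref{coupling}, for all $k\ge1$ and $t>0$,
\[
\lambda_k(A_n)\to\lambda_k(\cG)\quad\text{and}\quad\Tr e^{-tA_n}\to\Tr e^{-t\cG}<\infty\qquad\text{in probability}.
\]
\end{theorem}

\begin{proposition}\label{FK}
For each $T>0$, almost surely $\cU(T)=e^{-T\cG/2}$.
\end{proposition}

\subsection{Relation to earlier proofs}

The proof in \cite{Han} follows the moment method of Gorin and Shkolnikov \cite{GS}, and expands $\cM(T,n)$ as a sum over lattice paths. It needs a strong coupling of random walk bridges and their local times with Brownian ones. It also needs exponential moments of the discrete local times, obtained from the quantile and Vervaat transforms, and a combinatorial estimate for the diagonal steps of the paths. The more general version of this method in \cite{GL1}, for operators on a half-line, also rests on strong invariance principles for local times. The eigenvalue limit is identified in \cite{Han} by a second, variational argument, adapted from Ram\'irez, Rider and Vir\'ag \cite{RRV}. None of these steps is used below.

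The tools that replace them are classical. Factoring the resolvent in a Fourier basis, with a Hilbert--Schmidt middle factor, is a standard way to treat singular potentials; see Djakov and Mityagin \cite{DM}. Norm resolvent limits with white noise potential have recently been proved for other random matrices by Kwak \cite{Kwak} and by Chakraborty and Luh \cite{CL}. The latter also identify discrete Fourier modes with continuous ones. Bounding a form through integrals of the potential over intervals goes back to Brinck \cite{Brinck}. Our proof of Proposition \ref{FK} smooths the noise, as does \cite{GL2}. What we add is the observation that one form bound with exponential moments (Lemma \ref{tail}) turns resolvent convergence into the whole of Theorem \ref{main}, together with a short proof of that bound.

\section{Proof sketch}

Write $A_n=D_n-V_n$, where, with $\psi_0=\psi_{n+1}=0$,
\begin{equation}\label{split}
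\langle\psi,D_n\psi\rangle=n^2\sum_{\ell=0}^n(\psi_{\ell+1}-\psi_\ell)^2,\qquad (V_n\psi)_\ell=\sigma\sqrt n\,\fa(\ell)\psi_\ell .
\end{equation}
In the discrete sine basis, $D_n$ is diagonal and its $k$th entry is comparable to $k^2$. Each entry of $V_n$ in this basis is a weighted sum of the $\fa(\ell)$ with the normalization of the central limit theorem, which explains the exponent $3/2$. These entries have bounded variance, and $\sum_{j,k}(jk)^{-2}<\infty$. So $D_n^{-1/2}V_nD_n^{-1/2}$ converges in Hilbert--Schmidt norm, and this gives $e^{-tA_n}\to e^{-t\cG}$. The same argument, applied to the partial sums of the sine series of $W'$, gives the Feynman--Kac formula. This is Section \ref{s:sine}.

In Section \ref{s:mom} we show that $\pm V_n\le\frac12D_n+Z_n$ for a random number $Z_n$ whose exponential moments are bounded in $n$. This bounds all moments of $\Tr e^{-tA_n}$. It also keeps the spectrum of $H_n/2$ within $Z_n/n^2$ of $[-1,1]$, where the polynomial defining $\cM(T,n)$ differs from an exponential by $O(e^{TZ_n}n^{-2})$. There are only $n$ eigenvalues, so the error is negligible even in the trace.

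\section{Convergence via the sine basis}\label{s:sine}

\subsection{A continuity lemma}\label{s:cont}

We write operators on $L^2$ as matrices in the orthonormal basis $e_k(x)=\sqrt2\sin(\pi kx)$, $k\ge1$. Thus $H^1_0=\{f:\sum_k k^2\langle f,e_k\rangle^2<\infty\}$. For $N\le\infty$ let $E_N$ be the closed span of the $e_k$ with $k\le N$. A \emph{pair of size $N$} consists of real symmetric $N\times N$ matrices $D=\diag(d(k))$ and $V$ with
\[
k^2\le d(k)\le\pi^2k^2,\qquad \|V\|_*^2:=\sum_{j,k}\frac{V(j,k)^2}{j^2k^2}<\infty .
\]
Both matrices define continuous bilinear forms on $E_N\cap H_0^1$.

For $z\ge0$ put $R=(D+z)^{-1/2}$ and $Q=RVR$. Then $\|Q\|_{\HS}\le\|V\|_*$, and $\|Q\|_{\HS}\to0$ as $z\to\infty$ by dominated convergence. The map $R$ is an isomorphism from $E_N$ onto $E_N\cap H^1_0$, and the form of $D-V+z$ takes the value $\langle f,(1-Q)g\rangle$ at $(Rf,Rg)$. If $\|Q\|\le1/2$, this form is therefore equivalent to the $H_0^1$ inner product. Hence the form of $D-V$ is closed and bounded below, and its self-adjoint operator $A$ on $E_N$ satisfies
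\begin{equation}\label{res}
(A+z)^{-1}=R(1-Q)^{-1}R,\qquad 0\le(A+z)^{-1}\le2R^2 .
\end{equation}
By the min-max principle $A$ has discrete spectrum, and for such $z$,
\begin{equation}\label{weyl}
\lambda_k(A)\ge k^2/2-z .
\end{equation}
When $N<\infty$, we extend $V$, $R$, $Q$, $(A+z)^{-1}$ and $e^{-tA}$ by zero on $E_N^\perp$.

\begin{lemma}\label{cont}
Let $(D_n,V_n)$ be any pairs of sizes $N_n\le\infty$ with $N_n\to\infty$, and let $(D,V)$ be a pair of infinite size. Let $A_n$ and $A$ be their operators. Suppose that $D_n,D$ are deterministic, that $V_n,V$ are random with $\sup_{n,j,k}\E V_n(j,k)^2<\infty$, and that for all $j,k$,
\[
d_n(k)\to d(k),\qquad V_n(j,k)\to V(j,k)\ \text{ in probability}.
\]
Then for all $k\ge1$ and $t>0$, in probability,
\[
\lambda_k(A_n)\to\lambda_k(A),\qquad\|e^{-tA_n}-e^{-tA}\|\to0,\qquad\Tr e^{-tA_n}\to\Tr e^{-tA}<\infty .
\]
\end{lemma}

\begin{proof}
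By Fatou's lemma, $\E V(j,k)^2$ is bounded too. So the terms of $\|V_n-V\|_*^2$ with $\max(j,k)>J$ have total expectation $O(1/J)$, uniformly in $n$. The remaining finitely many terms tend to $0$ in probability. Thus $\|V_n-V\|_*\to0$ in probability. By the subsequence criterion for convergence in probability, we may assume that this holds almost surely, and fix an outcome.

Choose $z$ with $\|Q\|<1/2$. The $k$th diagonal entry of $R_n$ is at most $1/k$ and converges to that of $R$. Hence $\|R_n-R\|\to0$, and by dominated convergence
\[
\|Q_n-Q\|_{\HS}\le\|V_n-V\|_*+\|R_nVR_n-RVR\|_{\HS}\to0 .
\]
So \eqref{res} and \eqref{weyl} hold for $A_n$ with the same $z$ when $n$ is large, and $(A_n+z)^{-1}\to(A+z)^{-1}$ in norm. The eigenvalues converge by min-max. Applying to the resolvents the function $s\mapsto e^{t(z-1/s)}$, which is continuous on $[0,2]$ with value $0$ at $0$, gives $e^{-tA_n}\to e^{-tA}$ in norm. The traces converge by \eqref{weyl} and dominated convergence.
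\end{proof}

From now on the limiting pair is
\[
d(k)=\pi^2k^2,\qquad V(j,k)=\sigma\int_0^1e_je_k\,dW=-\sigma\int_0^1W\,(e_je_k)'\,dx .
\]
Since $\E V(j,k)^2\le4\sigma^2$, we have $\|V\|_*<\infty$ almost surely. The form of $D-V$ and the form \eqref{form} are continuous on $H_0^1$ and agree on the $e_k$. So they are equal, and $A=\cG$.

\subsection{The random matrix in the sine basis}\label{s:matrix}

Let $x_\ell=\ell/(n+1)$. The vectors
\[
u_k=(n+1)^{-1/2}\big(e_k(x_\ell)\big)_{\ell=1}^n,\qquad1\le k\le n,
\]
form an orthonormal eigenbasis of the matrix $D_n$ in \eqref{split}, with eigenvalues
\[
d_n(k)=4n^2\sin^2\frac{\pi k}{2(n+1)} .
\]
We identify $\R^n$ isometrically with $E_n$ by sending $u_k$ to $e_k$.

\begin{proof}[Proof of Theorem \ref{eigen}]
Clearly $d_n(k)\to\pi^2k^2$. Also $k^2\le d_n(k)\le\pi^2k^2$, because $2s/\pi\le\sin s\le s$ on $[0,\pi/2]$. Write $\phi=e_je_k$, which vanishes at $0$ and $1$. Summation by parts gives
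\[
V_n(j,k)=\frac{\sigma\sqrt n}{n+1}\sum_{\ell=1}^n\fa(\ell)\phi(x_\ell)
=-\frac{\sigma n}{n+1}\sum_{\ell=0}^nW_n(\ell/n)\big(\phi(x_{\ell+1})-\phi(x_\ell)\big).
\]
The first expression shows that $\E V_n(j,k)^2\le4\sigma^2$. By \eqref{coupling}, the second converges almost surely to $-\sigma\int_0^1W\phi'\,dx=V(j,k)$. Now apply Lemma \ref{cont}.
\end{proof}

Under the same identification, $\pi_nf\to f$ in $L^2$ for every $f\in L^2$. Indeed $\|\pi_nf\|\le\|f\|$, and since $x_\ell\in[\frac{\ell-1}n,\frac\ell n]$, each coefficient converges:
\[
\langle\pi_nf,u_k\rangle=\sqrt{\frac n{n+1}}\sum_{\ell=1}^ne_k(x_\ell)\int_{(\ell-1)/n}^{\ell/n}f\,dx\to\langle f,e_k\rangle .
\]
The norm convergence in Lemma \ref{cont} therefore gives
\begin{equation}\label{elements}
\langle\pi_nf,e^{-tA_n}\pi_ng\rangle\to\langle e^{-t\cG}f,g\rangle\quad\text{in probability}.
\end{equation}

\subsection{Identification of the semigroup}

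We use the classical Feynman--Kac formula \cite[Chapter 3]{CZ}. For a continuous function $v$ on $[0,1]$ and Dirichlet boundary conditions, it says that $\exp\big(\frac T2(\frac{d^2}{dx^2}+v)\big)$ has kernel
\begin{equation}\label{classical}
\kappa_T(x-y)\,\E_{B^{x,y}}\Big[1_{\{B^{x,y}([0,T])\subset[0,1]\}}\exp\Big(\frac12\int_0^Tv(B^{x,y}(s))\,ds\Big)\Big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{FK}]
Let $\xi_m=\sum_{k\le m}\big(\int_0^1e_k\,dW\big)e_k$. For each $h\in L^2$, the variable $\langle h,\xi_m\rangle$ is a centered Gaussian of variance at most $\|h\|^2$, and by martingale convergence it tends to $\int_0^1h\,dW$ almost surely. Taking $h=e_je_k$, we see that Lemma \ref{cont} applies to the operators $-\frac{d^2}{dx^2}-\sigma\xi_m$. So if $K_m$ denotes the kernel \eqref{classical} with $v=\sigma\xi_m$, the operator with kernel $K_m$ converges in norm to $e^{-T\cG/2}$, in probability. It remains to show that $K_m$ converges to the kernel $K$ of \eqref{kernel}.

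For a path with local time $L$, put
\[
X_m=\frac\sigma2\int_0^1L_a\,\xi_m(a)\,da,\qquad X=\lim_{m\to\infty}X_m=\frac\sigma2\int_0^1L_a\,dW(a).
\]
The limit gives a version of the stochastic integral that is jointly measurable in the path and $W$. On paths that stay in $[0,1]$, $X_m$ and $X$ are the exponents in $K_m$ and $K$. Mixing the bridges $B^{x,y}$ with weight $\kappa_T(x-y)\,dy$, $y\in\R$, gives Brownian motion started at $x$, whose expectation we denote by $\E_x$. So by Jensen's inequality,
\begin{equation}\label{L2}
\E\int_0^1\!\!\int_0^1(K_m-K)^2\,dx\,dy\le\kappa_T(0)\int_0^1\E_x\,\E_W\big[(e^{X_m}-e^X)^2\big]\,dx .
\end{equation}
For a fixed path, $X_m$ and $X$ are centered Gaussians of variance at most $\frac{\sigma^2}4\int_\R L_a^2\,da$. In particular $e^{X_m}$ is bounded in $L^4$, so the inner expectation tends to $0$. That expectation is also at most $2\exp\big(\frac{\sigma^2}2\int_\R L_a^2\,da\big)$. The law of this bound does not depend on $x$, and it is integrable by Lemma \ref{silt}. By dominated convergence, \eqref{L2} tends to $0$.
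\end{proof}

\begin{remark}
The trace formula of \cite{Han} follows as well. By the proposition, almost surely
\[
\Tr\cU(T)=\int_0^1\!\!\int_0^1K(x,y;T/2)K(y,x;T/2)\,dy\,dx=\int_0^1K(x,x;T)\,dx .
\]
For the second equality, condition $B^{x,x}$ on its position at time $T/2$ and add the local times of the two halves.
\end{remark}

\section{High powers and convergence of moments}\label{s:mom}

In this section Assumption \ref{ass} is in force, and $\psi_\ell$ denotes the standard coordinates of $\psi\in\R^n$, as in \eqref{split}. Constants may depend on $\sigma$ and on the constants in Assumption \ref{ass}, but never on $n$.

\subsection{A form bound for the potential}

\begin{lemma}\label{tail}
Let $Z_n$ be the smallest nonnegative number such that
\[
|\langle\psi,V_n\psi\rangle|\le\tfrac12\langle\psi,D_n\psi\rangle+Z_n\quad\text{for all unit vectors }\psi\in\R^n .
\]
Then $\sup_n\E e^{sZ_n}<\infty$ for every $s>0$.
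\end{lemma}

\begin{proof}
Let $S_\ell=\sigma W_n(\ell/n)$, so that $V_n$ multiplies $\psi_\ell$ by $n(S_\ell-S_{\ell-1})$. Fix an integer $r\ge1$, and call the multiples of $\lceil n/r\rceil$ in $[0,n)$ \emph{base points}. There are at most $r$ of them. Let $\Omega_r$ be the event that
\begin{equation}\label{event}
|S_j-S_b|\le r+2r^2\,\frac{j-b}n\quad\text{for all base points $b$ and all }b\le j\le n .
\end{equation}

\emph{Step 1: on $\Omega_r$ we have $Z_n\le20r^2$.} Every integer $i\in[0,n)$ has a base point in $[i-n/r,i]$. So \eqref{event} and the triangle inequality give
\begin{equation}\label{intervals}
|S_j-S_i|\le6r+2r^2\,\frac{j-i}n,\qquad0\le i<j\le n .
\end{equation}
Let $\psi$ be a unit vector. For $t>0$, split the set $\{\ell:\psi_\ell^2>t\}$ into maximal runs of consecutive integers, and let $c(t)$ be the number of runs. Each run has two boundary edges, so by Cauchy--Schwarz
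\[
\int_0^\infty c(t)\,dt=\frac12\sum_{\ell=0}^n|\psi_{\ell+1}^2-\psi_\ell^2|\le\frac1n\langle\psi,D_n\psi\rangle^{1/2}.
\]
Also $\int_0^\infty\#\{\ell:\psi_\ell^2>t\}\,dt=1$. Applying \eqref{intervals} to each run, we get
\begin{align*}
|\langle\psi,V_n\psi\rangle|&=n\,\Big|\int_0^\infty\sum_{\ell:\,\psi_\ell^2>t}(S_\ell-S_{\ell-1})\,dt\Big|\\
&\le6r\langle\psi,D_n\psi\rangle^{1/2}+2r^2\le\tfrac12\langle\psi,D_n\psi\rangle+20r^2 .
\end{align*}

\emph{Step 2: the probability of $\Omega_r$.} Fix $p>20s$ and put $\theta=p\min(r,n)$. Let $q\in[2,4)$ be the exponent in Lemma \ref{mgf}. That lemma and the inequality $\min(r,n)^{q-1}\le r^{q/2}n^{q/2-1}$ give
\[
\log\E e^{\pm\theta(S_\ell-S_{\ell-1})}\le C\Big(\frac{\theta^2}n+\frac{\theta^q}{n^{q/2}}\Big)\le C_p\,\frac\theta n\,(r+r^{q/2}).
\]
Since $q<4$, this is at most $\theta r^2/n$ for all $r\ge r_0$, where $r_0$ does not depend on $n$. For such $r$, each base point $b$ and each sign,
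\[
\exp\Big(\pm\theta(S_j-S_b)-\theta r^2\,\frac{j-b}n\Big),\qquad b\le j\le n,
\]
is a positive supermartingale started at $1$. If \eqref{event} fails, it fails at some $j\ge b+1$. One of these supermartingales then exceeds $e^{\theta(r+r^2/n)}\ge e^{pr^2}$. By the maximal inequality and Step 1,
\[
\PP(Z_n>20r^2)\le2re^{-pr^2},\qquad r\ge r_0,\ n\ge1 .
\]
Hence $\E e^{sZ_n}\le e^{20sr_0^2}+\sum_{r\ge r_0}2re^{20s(r+1)^2-pr^2}<\infty$.
\end{proof}

We record two consequences of the definition of $Z_n$. First, $A_n\ge\frac12D_n-Z_n$, so min-max gives
\begin{equation}\label{tracebound}
\|e^{-tA_n}\|\le\Tr e^{-tA_n}\le e^{tZ_n}\sum_{k\ge1}e^{-tk^2/2}.
\end{equation}
Second, the change of signs $\psi_\ell\mapsto(-1)^\ell\psi_\ell$ conjugates $n^2(2+H_n)$ to $D_n+V_n$. Thus both matrices $n^2(2\pm H_n)$ are bounded below by $-Z_n$, that is,
\begin{equation}\label{normbound}
\|H_n\|\le2+Z_n/n^2 .
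\end{equation}

\subsection{Replacing powers by exponentials}

\begin{lemma}\label{scalar}
There is an absolute constant $C$ such that, for $\tau\ge4$, $m=\lfloor\tau\rfloor$, $z\ge0$ and real $x$ with $|x|\le1+z/\tau$,
\[
\Big|\frac{x^m+x^{m-1}}2-e^{\tau(x-1)}\Big|\le\frac{Ce^{2z}}\tau .
\]
\end{lemma}

\begin{proof}
Put $u=|x|-1$, so that $|x|\le e^u$ and $\tau u\le z$. Considering the two signs of $u$ separately, we see that
\begin{equation}\label{elem}
|u|^je^{su}\le Ce^{2z}\tau^{-j}\qquad\text{for }j=1,2\text{ and }\tau/2\le s\le\tau .
\end{equation}
This range of $s$ contains $m-1$ and $m$. If $x<0$, the quantity to be bounded is at most $|u|e^{(m-1)u}+e^{-\tau}$, and \eqref{elem} applies.

If $x\ge0$, then $y=xe^{-u}$ lies in $[0,1]$ and $y\ge(1+u)(1-u)$. For $s\in\{m-1,m\}$ this gives $0\le1-y^s\le su^2$. By the mean value theorem, for some $s'\in[s,\tau]$,
\[
|x^s-e^{\tau u}|\le(1-y^s)e^{su}+|e^{su}-e^{\tau u}|\le\tau u^2e^{su}+2|u|e^{s'u}.
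\]
Now \eqref{elem} applies again.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{FK} and \eqref{weyl}, $\cU(T)=e^{-T\cG/2}$ is almost surely trace class. By \eqref{elements} and Theorem \ref{eigen}, the limits (1) and (2) hold in probability if $\cM(T,n)$ is replaced by $e^{-TA_n/2}$. By \eqref{tracebound}, Lemma \ref{tail} and $\|\pi_nf\|\le\|f\|$, these two sequences are bounded in every $L^p(\PP)$, $p<\infty$. So they converge in every such $L^p(\PP)$.

By \eqref{normbound}, Lemma \ref{scalar} applies to all eigenvalues of $H_n/2$, with $\tau=Tn^2$ and $z=TZ_n/2$. Therefore
\[
\|\cM(T,n)-e^{-TA_n/2}\|\le\frac{Ce^{TZ_n}}{Tn^2},\qquad
|\Tr\cM(T,n)-\Tr e^{-TA_n/2}|\le\frac{Ce^{TZ_n}}{Tn}.
\]
Both bounds tend to $0$ in $L^p(\PP)$ by Lemma \ref{tail}. This proves (1) and (2). The coupling \eqref{coupling} does not depend on $T$, $f$ or $g$, so the convergence in distribution is joint. Mixed moments converge by H\"older's inequality.
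\end{proof}

\begin{remark}\label{sharp}
Convergence of moments can fail at $\gamma=3/4$. Take the $\fa(\ell)$ i.i.d.\ and symmetric with $\PP(|\fa(\ell)|>x)=e^{-cx^{4/3}}$, where $c$ is chosen to make the variance $1$. Then $\E|\fa(\ell)|^k=c^{-3k/4}\Gamma(1+3k/4)\le C^kk^{3k/4}$. Put $c'=c(4/\sigma)^{4/3}$. With probability $\frac12e^{-c'n^2}$ the first diagonal entry of $H_n$ is at least $4$, and then $H_n/2$ has an eigenvalue at least $2$. For even $m$ we have $\frac12(x^m+x^{m-1})\ge-1$ on all of $\R$. So for an even integer $T>c'/\log2$,
\[
\E\Tr\cM(T,n)\ge2^{Tn^2-2}e^{-c'n^2}-n\to\infty .
\]
On the other hand $\E\Tr\cU(T)<\infty$, by Theorem \ref{main} applied to Gaussian potentials.
\end{remark}

\appendix

\section{Two exponential moment estimates}

Both estimates are standard; compare \cite[Lemma 4.1]{GS} for the first and \cite{Chen} for the second. We include their proofs.

\begin{lemma}\label{mgf}
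Under Assumption \ref{ass} there are $q\in[2,4)$ and $C'>0$ such that $\log\E e^{\theta\fa(\ell)}\le C'(\theta^2+|\theta|^q)$ for all $\theta\in\R$ and $\ell\ge1$.
\end{lemma}

\begin{proof}
Increase $\gamma$ if necessary so that $\gamma\ge1/2$. Put $q=1/(1-\gamma)$ and $\fa=\fa(\ell)$. By Jensen's inequality, $\E|\fa|^{k/\gamma}\le(\E\,\fa^{2k})^{1/(2\gamma)}\le(2C^{1/\gamma}k)^k$. Summing the exponential series gives $\E\exp(c|\fa|^{1/\gamma})\le2$ for a small $c>0$. Young's inequality $|\theta\fa|\le c|\fa|^{1/\gamma}+C_1|\theta|^q$ then gives $\E e^{|\theta\fa|}\le2e^{C_1|\theta|^q}$, which settles the case $|\theta|\ge1$. For $|\theta|\le1$, take expectations in $e^{\theta\fa}\le1+\theta\fa+\theta^2e^{|\fa|}$.
\end{proof}

\begin{lemma}\label{silt}
Let $L$ be the local time of a Brownian motion $B$ on $[0,T]$. Then $\E\exp\big(c\int_\R L_a^2\,da\big)<\infty$ for every $c>0$.
\end{lemma}

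\begin{proof}
Take $L$ continuous in $a$. By the occupation formula, $\int_\R L_a^2\,da=\int_0^TL_{B(s)}\,ds$. For fixed $s$, the variable $L_{B(s)}$ is the sum of the local times at $0$ of two independent Brownian motions, namely $B(s-\cdot)-B(s)$ on $[0,s]$ and $B(s+\cdot)-B(s)$ on $[0,T-s]$. By L\'evy's identity \cite[Chapter VI]{RY}, local time at $0$ up to time $t$ has the law of $\sqrt t\,|\mathfrak g|$, with $\mathfrak g$ a standard Gaussian. Jensen's inequality now gives
\[
\E\exp\Big(c\int_\R L_a^2\,da\Big)\le\frac1T\int_0^T\E e^{cTL_{B(s)}}\,ds\le\big(\E e^{cT^{3/2}|\mathfrak g|}\big)^2<\infty .\qedhere
\]
\end{proof}

\end{document}
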